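# PERSONALIZED NOISE IS A FINGERPRINT: THE THIRD-PARTY PRIVACY OF LOCALLY PRIVATE CLIENT SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning with personalized local privacy, each client chooses its noise level and the server samples K of the N clients per round. We ask whether a client that becomes more private towards the server also becomes more private towards a third party who sees only the global models. It can become far less private, because the norm of an update reveals when that client was sampled. In the high-noise regime we determine the third-party privacy of every client, for arbitrary budgets and sampling probabilities. It depends on the model dimension d. A lone client that multiplies its noise variance by θ > 1 multiplies its Rényi privacy loss by about N/K once d passes the sharp threshold 4K² ln(N/K)/(θ−1)². In high dimension, no unbiased randomizer of moderate variance avoids a loss of this order, and we find the optimal constant. The server can remove the effect with a square law for the sampling probabilities, or with a stratified sampler that keeps any prescribed probabilities.

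## 1. INTRODUCTION AND RELATED WORK

Federated Learning (FL) with Local Differential Privacy has two observers. The server knows who was sampled and reads every noisy message. A third party sees only the global models, so it faces the pooled noise of the cohort and does not know who contributed. When all clients add equal noise, both effects strengthen the third-party guarantee [1]. The underlying bounds for subsampled Gaussian noise do not depend on the dimension [2, 3].

Chen, Xu, Wu, Zhang and Luo [4] give each client its own budget, noise scale and sampling probability, and aggregate with inverse-probability weights. They choose the probabilities to improve convergence, as does later work [5]. Their guarantee is stated towards a third party, but it does not use the secrecy of the sample. In their algorithm, however, the variance of the published update depends on who was sampled. *How much of the secrecy survives, and which sampling rule preserves it?*

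Several related leaks are known. Large local gradients can disclose participation [6]. Observable participant counts also affect amplification. Feldman, McMillan and Talwar [7] mask them with dummies and analyze the masking through a χ² divergence, which makes their work the closest in spirit to ours. An observer of individual updates can estimate their noise levels [8] and link them across rounds [9]. With a shared noise multiplier, one user's privacy profile depends on the budgets of others [10].

The leak studied here needs no side channel and no individual update, and it persists as the gradients become negligible relative to the noise. To our knowledge it has not been analyzed. Our contributions are the following.

- **Third-Party Privacy under Unequal Noise:** We prove matching upper and lower bounds, with a relative error that is uniform in d. We also locate the dimension at which a cautious minority loses amplification by sampling.
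- **A Barrier for All Unbiased Randomizers:** We find the least third-party loss of a client that insists on better local privacy than its peers.
- **Optimal Client Sampling:** One sampling distribution is best for all clients simultaneously. Any other distribution can be repaired at a small cost in noise.

## 2. PRELIMINARIES AND MODEL

### 2.1. Overview

We study the algorithm of [4] with one full-batch local step. The objective is $F=\sum_jp_jF_j$ on $\mathbb R^d$, with positive weights summing to one. In each of $R$ rounds the server draws clients $I_1,\dots,I_K$ independently from a positive distribution $\mathbf q$ and sets

$$\mathbf w^{r+1}=\mathbf w^r-\eta Y,\qquad Y=\sum_{k=1}^K a_{I_k}\big(g_{I_k}+\sigma_{I_k}Z_k\big),\qquad a_j=\frac{p_j}{Kq_j}.\tag{1}$$

Here $g_j$ is $\nabla F_j(\mathbf w^r)$ clipped to norm $C$. Each draw uses a fresh $Z_k\sim\mathcal N(0,I_d)$. All parameters are public, and the third party observes $\mathbf w^0,\dots,\mathbf w^R$.

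**Definition 1 (Personalized Third-Party Privacy).** *Let $P,P'$ be the laws of the third party's view on two inputs that differ only in the data of client $i$. Taking suprema over such inputs and over loss functions, set*

$$\epsilon_i(\alpha)=\sup D_\alpha(P'\|P),\qquad \delta_i(\epsilon)=\sup\,\sup_B\,[P(B)-e^\epsilon P'(B)],$$

*where $D_\alpha(P'\|P)=\frac1{\alpha-1}\ln\mathbb E_P(dP'/dP)^\alpha$.*

The gradient is clipped as a whole, so one record can move it from $Ce_1$ to $-Ce_1$. Our results therefore hold for record-level adjacency as well.

### 2.2. Framework and Problem Formulation

Client $j$ has a local budget $\mu_j$ and uses $\sigma_j^2=4C^2KRq_j/\mu_j^2$. Its Rényi loss towards the server is

$$\frac{KR}{\alpha-1}\ln\Big(1-q_j+q_je^{2\alpha(\alpha-1)C^2/\sigma_j^2}\Big),\tag{2}$$

which tends to $\alpha\mu_j^2/2$ as $R\to\infty$.

Write $v_j=a_j^2\sigma_j^2$ and $\kappa=v_{\max}/v_{\min}$. Given the draws, each coordinate of $Y$ has variance $V=\sum_kv_{I_k}$. Substitution gives

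$$\bar V:=\mathbb EV=4C^2R\sum_j\frac{p_j^2}{\mu_j^2},\qquad q_j^*:=\frac{Kq_jv_j}{\bar V}=\frac{p_j^2/\mu_j^2}{\sum_lp_l^2/\mu_l^2}.\tag{3}$$

Thus $\mathbf q$ has no effect on the average noise. It does affect the fluctuations of $V$, which leads to the following problem.

**P1:** *For fixed local budgets, determine the third-party privacy of each client and optimize it over $\mathbf q$.*

## 3. THEORETICAL ANALYSIS

We first compute the third-party privacy. We then study a client that departs from its peers, with Gaussian noise and with an arbitrary randomizer.

### 3.1. Privacy Analysis

We need a slightly wider class than (1). A *general sampler* makes $K$ independent draws, each with finitely many outcomes. Draw $k$ specifies a client $I_k$ and a weight $a^{(k)}\in[0,\bar a]$. The output is $\sum_ka^{(k)}g_{I_k}+\sqrt V Z$, where $V\in[V_-,\kappa V_-]$ is a function of the draws and $Z$ is an independent standard Gaussian vector.

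Let $A_i$ be the total weight given to client $i$, and let $p_i=\mathbb EA_i>0$. Put $n=d+2$, and let $h_v$ be the density of $v\chi^2_n$. Define

$$J_i=\int_0^\infty\frac{(\mathbb E[A_ih_V(t)])^2}{\mathbb E[Vh_V(t)]}\,dt,\qquad \nu_i^2=4C^2RJ_i.\tag{4}$$

Errors are measured by

$$\rho_i=\frac{\kappa\lambda^2C(\sqrt K\bar a+p_i)}{\sqrt{V_-}},\qquad\lambda=4+\ln\frac{\kappa K\bar a}{p_i}.$$

This quantity does not involve $d$. For (1), it is $O(R^{-1/2})$ when the other parameters are fixed. If $q_i\le1/K$, it is at most $2\kappa^{3/2}\lambda^2C/\sigma_{\min}$.

**Lemma 1 (One Round).** *There is a universal $c_0>0$ with the following property. Let $P,P'$ be the output laws for two lists of gradients of norm at most $C$ that differ only at client $i$, by a vector $u$. For every real $\alpha$ with $(|\alpha|+2)\rho_i\le c_0$,*

$$\ln\mathbb E_P\Big(\frac{dP'}{dP}\Big)^\alpha=\frac{\alpha(\alpha-1)}2\,\|u\|^2J_i\,\big[1+O((|\alpha|+2)\rho_i)\big].$$

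*The implied constant is universal.*

*Proof.* See Appendix A.

**Theorem 1 (Third-Party Privacy).** *For a general sampler run independently in each round:*

1. *If $1<\alpha\le c_0/(3\rho_i)$, then $\epsilon_i(\alpha)=\frac12\alpha\nu_i^2\,[1+O(\alpha\rho_i)]$.*
2. *Along any sequence of systems with $\rho_i\to0$ and $\nu_i\to\nu\in(0,\infty)$,*
$$\delta_i(\epsilon)\to\Phi(-\epsilon/\nu+\nu/2)-e^\epsilon\Phi(-\epsilon/\nu-\nu/2),$$
*where $\Phi$ is the standard normal distribution function.*

*For the sampler (1), let $f_j=\mathbb E[h_V\mid I_1=j]$ and $f^*=\sum_jq_j^*f_j$. Then*

$$\nu_i^2=\mu_i^2\,q_i^*\,\Lambda_i,\qquad\Lambda_i=\int\frac{f_i^2}{f^*}=1+\chi^2(f_i\|f^*).\tag{5}$$

*Proof.* See Appendix B.

**Remark.** Part 2 says that $\nu_i$ is the limiting Gaussian privacy parameter in the sense of [11]. We call $\Lambda_i$ the *exposure* of client $i$. It measures how recognizable the client makes the norm of the update. Identical clients have $\Lambda_i=1$ and $\nu_i=\mu_i/\sqrt N$.

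**Corollary 1 (Role of the Dimension).** *For the sampler (1), $\Lambda_i$ is nondecreasing in $d$. For fixed $\mathbf p,\mathbf q$ and Lebesgue-almost every vector of budgets, $\lim_{d\to\infty}\Lambda_i\ge1/(\kappa Kq_i)$. For all budgets and dimensions,*

$$\sum_iq_i^*\Lambda_i\le1+\frac{\kappa-1}{K}\sqrt{\frac{d+2}8}.$$

*Proof.* See Appendix B.

### 3.2. Threshold Analysis

For bounded $\kappa$, Corollary 1 keeps the average exposure bounded while $d=O(K^2)$. A logarithmic factor more is enough to expose a minority completely.

**Theorem 2 (A Cautious Minority).** *Fix $\theta>1$. Suppose each $v_j$ equals $v$ or $\theta v$, and the clients of the second kind have total sampling probability $\gamma/K$. Let $K\to\infty$, $\gamma\to0$, and*

$$\frac{(\theta-1)^2d}{4K^2\ln(1/\gamma)}\to\beta\in(0,\infty).$$

*Then every client of the second kind has $\Lambda_i=\gamma^{-\phi(\beta)+o(1)}$, where*

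$$\phi(\beta)=\begin{cases}2\beta,&\beta\le1/3,\\ 1-\dfrac{(1-\beta)^2}{4\beta},&1/3\le\beta\le1,\\ 1,&\beta\ge1.\end{cases}$$

*If $\beta>1$, then moreover $\gamma\Lambda_i\to1$.*

*Proof.* See Appendix C.

**Remark.** Start from identical clients under uniform sampling, and let one of them multiply its variance by $\theta$. Then $\gamma=K/N$. Its local parameter improves from $\mu$ to $\mu/\sqrt\theta$. Above the threshold, its third-party parameter worsens from $\mu/\sqrt N$ to $(1+o(1))\mu/\sqrt K$.

### 3.3. Analysis of Arbitrary Randomizers

Could that client do better with non-Gaussian noise? Let $p_j=q_j=1/N$ and $\gamma=K/N$, and let clients $2,\dots,N$ use noise scale $\sigma$. At each of its draws, client 1 sends an independent copy of an arbitrary random vector $M(g_1)\in\mathbb R^d$. Call $M$ *$(\theta,\tau)$-admissible* if, for all $\|g\|\le C$,

$$\mathbb EM(g)=g,\qquad D_2(M(g)\|M(0))\le\frac{C^2}{\theta\sigma^2},\qquad\mathbb E\|M(0)\|^2\le\tau\sigma^2d.$$

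The peers' randomizer has $\theta=\tau=1$. Let $P_g$ be the law of $Y$ when $g_1=g$, and define

$$\Lambda(M)=\frac{K\sigma^2}{\gamma^2C^2}\,\sup D_2(P_g\|P_0),$$

where the supremum is over $g$ and the other clients' gradients. By Lemma 1, a client that copies its peers has $\Lambda(M)\to1$ in the limit below.

**Theorem 3 (Optimal Unilateral Personalization).** *Fix $\theta>1$. Let $\gamma\to0$, $\tau\to\infty$ and $\tau/K\to\zeta\in[0,\infty)$. Suppose that $d/(K^2\ln(1/\gamma))\to\infty$ and $\tau C\ln^2N/\sigma\to0$. Then*

$$\frac KN\inf_{M\ \mathrm{admissible}}\Lambda(M)\ \to\ \Psi:=\begin{cases}\dfrac1{1+\zeta}-\dfrac1\theta,&1+\zeta\le\sqrt\theta,\\[2mm] \dfrac{(1-\theta^{-1/2})^2}{\zeta},&1+\zeta\ge\sqrt\theta.\end{cases}$$

*Proof.* See Appendix D.

**Remark.** The constant $\Psi$ is always positive. Any fixed gain in local privacy therefore multiplies the third-party Rényi loss by order $N/K$. This holds even if the client may add as much noise as the whole cohort. For linear losses the rounds are independent, so the same ratio applies to the full training run.

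Unbiasedness is essential here. A client that shrinks its gradient and keeps its noise improves both guarantees, but it changes the objective.

## 4. OPTIMAL CLIENT SAMPLING

Since an unbiased client cannot solve the problem alone, we turn to the server.

### 4.1. Solution of P1

**Theorem 4 (Square Law).** *For the sampler (1), the choice $q_j=q_j^*\propto p_j^2/\mu_j^2$ gives $\nu_i^2=\mu_i^2q_i^*$ for every $i$. Every other $\mathbf q$ gives every client a strictly larger $\nu_i$, in every dimension.*

*Proof.* See Appendix E.

**Remark.** When privacy dominates, the convergence bound of [4] leads to probabilities proportional to the 4/3 power of weight over budget. That bound concerns rarely sampled clients. With frequent participation, the average noise no longer depends on $\mathbf q$, and third-party privacy selects the exponent 2.

### 4.2. An Algorithm for Arbitrary q and Its Properties

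Data heterogeneity may call for another $\mathbf q$. The following sampler keeps its expected participation counts. It is an instance of clustered sampling [12], ordered by noise level and combined with a noise top-up.

> **Algorithm 1: Variance-Stratified Client Sampling**
>
> 1. Sort the clients by $v_j$, and give them consecutive subintervals of $[0,1)$ of lengths $q_j$.
> 2. Let $v_k^+$ be the largest $v_j$ whose interval meets $[(k-1)/K,k/K)$ in positive length. Set $V^*=\sum_kv_k^+$.
> 3. In each round, draw an independent uniform point from each of these $K$ strata. Let $I_k$ be the owner of the $k$-th point.
> 4. Form $Y$ as in (1), add $\mathcal N\big(0,(V^*-\sum_kv_{I_k})I_d\big)$, and update the model.

**Theorem 5.** *For every $\mathbf q$ and $d$, Algorithm 1 is unbiased and its local Rényi losses are at most (2). Moreover,*

$$\nu_i^2=\frac{4C^2Rp_i^2}{V^*}\le\mu_i^2q_i^*,\qquad V^*\le\bar V+v_{\max}-v_{\min}\le\Big(1+\frac{\kappa-1}K\Big)\bar V.$$

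*No general sampler with the same $p_i$ and with $\mathbb EV\le V^*$ has a smaller $\nu_i$. If $F$ is $L$-smooth, $\|\nabla F_j\|\le G_j\le C$ and $\eta\le1/L$, then*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(\mathbf w^r)\|^2\le\frac{2(F(\mathbf w^0)-\inf F)}{\eta R}+\eta L\Big(\sum_j\frac{p_j^2G_j^2}{Kq_j}+dV^*\Big).$$

*Proof.* See Appendix E.

**Remark.** In the setting of Theorem 2, any top-up to a constant variance needs $V^*\ge(K-1)v+\theta v=\bar V+(1-\gamma)(v_{\max}-v_{\min})$. The overhead of Algorithm 1 is thus asymptotically optimal among such schemes.

## 5. NUMERICAL EXAMPLE

We ran no training experiments, and the following numbers are proved bounds. Take $N=10^5$, $K=100$, $d=10^6$ and uniform $\mathbf p,\mathbf q$. Let one client double its variance, so that $\gamma=10^{-3}$. In units of $v$ we have $V=100+m$, where $m$ counts that client's draws.

By [13], each of the events $\chi_n^2\ge n+2\sqrt{nx}+2x$ and $\chi^2_n\le n-2\sqrt{nx}$ has probability at most $e^{-x}$. Hence $B=\{t>100.602\,n\}$ has $h_V$-probability at most $e^{-9}$ when $m=0$, and at least $0.979$ when $m\ge1$. Inequality (10) in Appendix C gives

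$$\Lambda_i\ge\frac{100\cdot0.979^2}{100e^{-9}+101\gamma}>840.$$

The client improves its local parameter by a factor $\sqrt2$ and worsens its high-noise third-party parameter $\nu_i$ by a factor above 28. Algorithm 1 removes this increase with at most 1% more noise variance.

## 6. CONCLUSION

In high dimension, personalized noise can reveal the sample, and a client cannot prevent this by any unbiased choice of moderate noise. The server prevents it by keeping the aggregate variance constant. Our privacy guarantees assume high noise and one full-batch local step. Extending them to low noise and to several local steps remains open.

## 7. REFERENCES

[1] M. Noble, A. Bellet, and A. Dieuleveut, "Differentially private federated learning on heterogeneous data," *AISTATS*, 2022.

[2] Y.-X. Wang, B. Balle, and S. Kasiviswanathan, "Subsampled Rényi differential privacy and analytical moments accountant," *AISTATS*, 2019.

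[3] I. Mironov, K. Talwar, and L. Zhang, "Rényi differential privacy of the sampled Gaussian mechanism," arXiv:1908.10530.

[4] Y. Chen, W. Xu, X. Wu, M. Zhang, and B. Luo, "Personalized local differentially private federated learning with adaptive client sampling," *ICASSP*, 2024.

[5] R. Xu, Y.-J. A. Zhang, and J. Huang, "Tackling privacy heterogeneity in differentially private federated learning," arXiv:2602.22633.

[6] B. Hasırcıoğlu and D. Gündüz, "Privacy amplification via random participation in federated learning," arXiv:2205.01556.

[7] V. Feldman, A. McMillan, and K. Talwar, "Counting on dummies: Privacy amplification with observable counts and truncated batches," arXiv:2610.42139.

[8] S. Malekmohammadi, Y. Yu, and Y. Cao, "Noise-aware algorithm for heterogeneous differentially private federated learning," *ICML*, 2024.

[9] F. F. Riya, O. Kotevska, and J. S. Sun, "IntraShuffler: A privacy preserving framework for heterogeneous DP federated learning," arXiv:2606.02563.

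[10] J. Kaiser, A. Ziller, E. Triantafillou, D. Rückert, and G. Kaissis, "Your privacy depends on others: Collusion vulnerabilities in individual differential privacy," arXiv:2601.12922.

[11] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, vol. 84, 2022.

[12] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "Clustered sampling: Low-variance and improved representativity for clients selection in federated learning," *ICML*, 2021.

[13] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[15] A. Smith and A. Thakurta, "Fully adaptive composition for Gaussian differential privacy," arXiv:2210.17520.

[16] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

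[17] M. E. Bock, "Minimax estimators of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 3, 1975.

## APPENDIX

### A. Proof of Lemma 1

Drop the index $i$ and rescale so that $V_-=1$. We write $\|\cdot\|_{L^r}$ for moment norms, and $c$ for universal constants.

**Step 1: another form of $J$.** Let $W=\sqrt VZ$ and $\Gamma=\mathbb E[A/V\mid W]$, which is a function of $\|W\|$. If $\tilde h_v$ is the density of $v\chi_d^2$, then $h_v(t)=t\tilde h_v(t)/(dv)$. Substituting in (4) gives

$$J=\mathbb E[\Gamma^2\|W\|^2]/d=\mathbb E\big[(\mathbb E[AW_1/V\mid W])^2\big]\le\mathbb E\big[(\mathbb E[A\mid V])^2/V\big].\tag{6}$$

The inequality follows by conditioning on $V$ as well.

Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$, and let $\Pi=(\mathbb E[(A/V)\varphi_V])^2/\mathbb E\varphi_V$. Since $V\ge1$, we have $-\langle y,\nabla\ln\Pi(y)\rangle\le2\|y\|^2$. Integration by parts gives $d\int\Pi\le2\int\|y\|^2\Pi$, that is, $\mathbb E\Gamma^2\le2J$.

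**Step 2: an error bound relative to $J$.** For a random variable $X$, let $\mathcal TX=\mathbb E[(A/V)X\mid W]$. Put $\bar\Gamma=K\bar a\ge A/V$. The conditional Hölder inequality gives

$$|\mathcal TX|\le\bar\Gamma\,(\Gamma/\bar\Gamma)^{1-1/\lambda}\,\mathbb E[|X|^\lambda\mid W]^{1/\lambda}.$$

Since $\Gamma\le\bar\Gamma$, the exponent $1-1/\lambda$ may be lowered to $1-3/\lambda$. Also $\mathbb E\Gamma\ge p/\kappa$, so $\mathbb E(\Gamma/\bar\Gamma)^2\ge e^{-2\lambda}$. For any $H\ge0$, Hölder's inequality with exponents $\lambda/(\lambda-3)$, $\lambda/2$ and $\lambda$ now yields

$$\mathbb E[(\mathcal TX)^2H]\le e^6\,\mathbb E\Gamma^2\,\|X\|_{L^\lambda}^2\|H\|_{L^\lambda}\le2e^6J\,\|X\|_{L^\lambda}^2\|H\|_{L^\lambda}.\tag{7}$$

**Step 3: likelihood ratios.** For $t\in[0,1]$, let

$$b_t=\sum_ka^{(k)}g_{I_k}+tAu-\mathbb E\sum_ka^{(k)}g_{I_k}.$$

Then $b_t-tpu$ is a sum of $K$ independent centered vectors of norm at most $2\bar aC$. By [14, Theorem 3.5], its norm exceeds $x$ with probability at most $2\exp(-x^2/(8K\bar a^2C^2))$. Hence $\mathbb Ee^{\|b_t\|^2/s^2}\le2$ for $s=c_1C(\sqrt K\bar a+p)$, with $c_1$ universal. Note that $\kappa\lambda^2s=c_1\rho$, so $(|\alpha|+2)\lambda s$ is as small as we wish when $c_0$ is small.

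Put

$$L_t=\exp\frac{\langle b_t,W\rangle-\|b_t\|^2/2}V,\qquad\bar L_t=\mathbb E[L_t\mid W],\qquad\ell=\ln\frac{\bar L_1}{\bar L_0}.$$

After a common translation, $\bar L_0$ and $\bar L_1$ are the densities of $P$ and $P'$ with respect to the law of $W$.

For $j=\pm1/s$ we have $\mathbb EL_t^j=\mathbb E\exp((j^2-j)\|b_t\|^2/(2V))\le2$. Jensen's inequality gives $\mathbb E\bar L_t^j\le2$. Thus each $U\in\{|\ln L_t|,|\ln\bar L_t|,|\ell|/2\}$ satisfies $\mathbb Ee^{U/s}\le4$.

If $x>0$, $r\ge1$ and $xrs\le1$, convexity gives $e^{xU}-1\le xrs\,e^{U/(rs)}$. Therefore

$$\|e^{xU}-1\|_{L^r}\le4xrs.\tag{8}$$

**Step 4: the leading term.** Differentiating in $t$ gives $\bar L_1-\bar L_0=\mathcal T(X_0+X_1)$, where

$$X_0=\langle u,W\rangle,\qquad X_1=\int_0^1\big[\langle u,W\rangle(L_t-1)-\langle u,b_t\rangle L_t\big]dt.$$

Rotation invariance and (6) give $\mathbb E(\mathcal TX_0)^2=\|u\|^2J$. Sub-Gaussian moment bounds, Cauchy–Schwarz and (8) give

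$$\|X_0\|_{L^{2\lambda}}\le c\|u\|\sqrt{\kappa\lambda},\qquad\|X_1\|_{L^\lambda}\le c\|u\|\sqrt{\kappa\lambda}\,\lambda s.$$

By (7), $\mathbb E(\mathcal TX_1)^2\le c\rho^2\|u\|^2J$. Hence $\mathbb E(\bar L_1-\bar L_0)^2=\|u\|^2J\,(1+O(\rho))$.

**Step 5: the divergence.** Taylor's theorem gives

$$\mathbb E_Pe^{\alpha\ell}-1=\tfrac12\alpha(\alpha-1)\,\mathbb E\big[(\bar L_1-\bar L_0)^2\,\xi^{\alpha-2}/\bar L_0\big],$$

with $\xi$ between $1$ and $e^\ell$. The factor $\xi^{\alpha-2}/\bar L_0$ differs from 1 by at most $H=\exp(|\ln\bar L_0|+(|\alpha|+2)|\ell|)-1$. By (8) and $2e^{x+y}\le e^{2x}+e^{2y}$, we have $\|H\|_{L^\lambda}\le c(|\alpha|+2)\lambda s$. By (7), replacing that factor by 1 changes the expectation by at most $c(|\alpha|+2)\rho\|u\|^2J$.

Finally, (6) gives $\|u\|^2J\le4C^2(K\bar a^2+p^2)\le c\rho^2$. Taking the logarithm therefore preserves the stated relative error. ∎

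### B. Proofs of Theorem 1 and Corollary 1

**Part 1.** Given the past models, the two gradient lists in round $r$ differ by a vector $u_r$ with $\|u_r\|\le2C$. Applying Lemma 1 round by round gives the upper bound. Linear losses with $g_i=\pm Ce_1$ make the rounds independent with $\|u_r\|=2C$, which gives the lower bound.

**Part 2.** We spend the unused budget in a last Gaussian step, an idea familiar from fully adaptive composition [15]. Take any sequence of neighboring inputs. Append an observation whose conditional law is $\mathcal N(0,1)$ under $P$ and $\mathcal N(\Delta,1)$ under $P'$, where $\Delta^2=\nu_i^2-J_i\sum_r\|u_r\|^2\ge0$.

Fix a real $\alpha$. By Lemma 1, the conditional log-moment generating functions of the log-likelihood increments sum to $\alpha(\alpha-1)\nu^2/2+o(1)$, uniformly over transcripts. The total log-likelihood ratio $\ell$ therefore satisfies $\mathbb E_Pe^{\alpha\ell}\to e^{\alpha(\alpha-1)\nu^2/2}$. So $\ell$ converges in law to $\mathcal N(-\nu^2/2,\nu^2)$.

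It follows that $\sup_B[P(B)-e^\epsilon P'(B)]=\mathbb E_P(1-e^{\epsilon+\ell})_+$ converges to the stated value. Deleting the appended observation cannot increase this quantity. For the linear losses above, $\Delta=0$, so the limit is attained.

**Formula (5).** Symmetry of the draws gives $\mathbb E[A_ih_V]=p_if_i$ and $\mathbb E[Vh_V]=K\sum_jq_jv_jf_j=\bar Vf^*$. Hence $J_i=p_i^2\Lambda_i/\bar V$, and (3) gives (5). ∎

**Corollary 1.** Realize all dimensions on one sequence $W_1,W_2,\dots$. By (6), $J_i$ is the second moment of the martingale $\mathbb E[A_iW_1/V\mid W_1,\dots,W_d]$, so it is nondecreasing. The whole sequence determines $V$, so $J_i\to\mathbb E[(\mathbb E[A_i\mid V])^2/V]$.

For almost all budgets the $v_j$ are rationally independent, and then $V$ determines $A_i$. The limit is then $\mathbb E[A_i^2/V]\ge a_i^2q_i/v_{\max}$. Multiplying by $\bar V/p_i^2\ge Kv_{\min}/p_i^2$ gives the claimed bound.

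For the last inequality, let $f_{(v)}=\mathbb Eh_{v+V'}$ with $V'=\sum_{k\ge2}v_{I_k}$. Pointwise,

$$\sum_i\frac{q_i^*f_i^2}{f^*}\le\max_if_i\le f_{(v_{\min})}+\int_{v_{\min}}^{v_{\max}}(\partial_vf_{(v)})_+\,dv.$$

The score $\partial_V\ln h_V$ has mean zero and variance $n/(2V^2)$. Hence $\int(\partial_Vh_V)_+\,dt\le\sqrt{n/8}/V$. Integrate the display in $t$ and use $v+V'\ge Kv_{\min}$. ∎

### C. Proof of Theorem 2

The calculation resembles those used in sparse mixture detection [16]. Set $v=1$ and $z=(\theta-1)/K$. Let $m\sim\mathrm{Bin}(K,\gamma/K)$ count the minority draws. Then $V=K(1+zm)$, $\bar V\sim K$ and $\mathbb E[A_i\mid m]=p_im/\gamma$. Hence

$$\Lambda_i=\frac{\bar V}{\gamma^2}\int\frac{(\mathbb E[mh_V])^2}{\mathbb E[Vh_V]}.\tag{9}$$

Let $H_m$ be the law with density $h^{(m)}=h_{K(1+zm)}$. For any set $B$ of positive measure, Cauchy–Schwarz gives

$$\Lambda_i\ge\frac{\bar V}{\gamma^2}\,\frac{(\mathbb E[mH_m(B)])^2}{\mathbb E[VH_m(B)]}.\tag{10}$$

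By assumption, $nz^2/4=(\beta+o(1))\ln(1/\gamma)$.

**Upper bound.** By (6), $\Lambda_i\le\bar V\,\mathbb Em^2/(K\gamma^2)=(1+o(1))/\gamma$.

For a finer bound, split the numerator of (9) into the terms $m=1$ and $m\ge2$. By Cauchy–Schwarz, the second part contributes $O(\mathbb E[m^2;m\ge2]/\gamma^2)=O(1)$. So for every $s\in[0,1]$,

$$\Lambda_i\le O(1)+O(1)\int\frac{(h^{(1)})^2}{h^{(0)}+\gamma h^{(1)}}\le O(1)+O(\gamma^{s-1})\int(h^{(1)})^{1+s}(h^{(0)})^{-s}.$$

The last integral equals $[(1+z)^s(1-sz)]^{-n/2}=\gamma^{-\beta s(1+s)+o(1)}$. The minimum of $1-s+\beta s(1+s)$ over $[0,1]$ is $\phi(\beta)$.

**Lower bound.** Take $B=\{t>Kn(1+xz)\}$ with $x>0$ fixed. Since $\Pr(m\ge2)\le\gamma^2$ and $V\le\theta K$, inequality (10) gives

$$\Lambda_i\ge(1-o(1))\frac{H_1(B)^2}{H_0(B)+\gamma H_1(B)+\theta\gamma^2}.$$

Cramér's moderate deviation theorem gives $\ln\Pr(\chi_n^2>n(1+y))\sim-ny^2/4$ when $y\downarrow0$ and $ny^2\to\infty$. Thus $H_0(B)=\gamma^{\beta x^2+o(1)}$. Likewise $H_1(B)=\gamma^{\beta(x-1)^2+o(1)}$ for $x\ge1$, while $H_1(B)\to1$ for $x<1$.

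- If $\beta\le1/3$, take $x=2$. The numerator is $\gamma^{2\beta+o(1)}$ and the denominator is $\gamma^{4\beta+o(1)}$.
- If $1/3\le\beta\le1$, take $x=(1+\beta)/(2\beta)$ and put $b=(1-\beta)^2/(4\beta)$. The numerator is $\gamma^{2b+o(1)}$ and the denominator is $\gamma^{1+b+o(1)}$.
- If $\beta>1$, take $\beta^{-1/2}<x<1$. Then $H_0(B)=o(\gamma)$, so $\Lambda_i\ge(1-o(1))/\gamma$. ∎

### D. Proof of Theorem 3

Set $\sigma=1$, so that $C\to0$, and work with $S=KY$. Elementary minimization gives

$$\Psi=\inf_{0<x<1}\frac{(1-x/\sqrt\theta)^2}{1-x^2+\zeta},\tag{11}$$

with the infimum approached at $x=\min\{1,(1+\zeta)/\sqrt\theta\}$.

**Lower bound.** We show that messages of ordinary norm cannot carry the whole mean of an admissible randomizer, while larger messages are visible in $\|S\|$. We twice use the Hammersley–Chapman–Robbins inequality

$$|\mathbb E_{P'}f-\mathbb E_Pf|^2\le\chi^2(P'\|P)\,\mathbb E_Pf^2.\tag{12}$$

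Give the other clients zero gradients. If client 1 is drawn $m$ times, then $S=X+\sqrt{K-m}\,Z$, where $X$ is a sum of $m$ independent messages. Write $\mathbb E_0$ for expectation under $g_1=0$, and $\mathbb E_j$ for expectation under $g_1=Ce_j$. Fix $\omega\in(0,1)$ with $b:=\sqrt{(1+3\omega)/\theta}<1$, and define

$$T=S\,\mathbf 1\{\|S\|^2>(K+\omega)n\},$$

$$\psi_m(X)=\Pr\big(\|(X,0,0)+\sqrt{K-m}\,Z'\|^2>(K+\omega)n\ \big|\ X\big),$$

where $Z'\sim\mathcal N(0,I_n)$.

For $\xi\sim\mathcal N(y,I_d)$ and bounded $f$, the noncentral χ² identities of [17] read

$$\mathbb E[\xi f(\|\xi\|^2)]=y\,\mathbb Ef(\chi^2_{d+2}),\qquad\mathbb E[\|\xi\|^2f(\|\xi\|^2)]=d\,\mathbb Ef(\chi^2_{d+2})+\|y\|^2\,\mathbb Ef(\chi^2_{d+4}),$$

where each χ² variable has noncentrality $\|y\|^2$. They imply

$$\mathbb E[T\mid m,X]=X\psi_m(X),\qquad\mathbb E[\|T\|^2\mid m,X]\le Kd\,\psi_m(X)+\|X\|^2.\tag{13}$$

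The case $m=K$ is immediate.

*Undetected messages are short.* Eventually, for all $m$ and $X$,

$$\|X\|^2(1-\psi_m(X))\le(m+2\omega)n.\tag{14}$$

To see this, write $\|X\|^2=(m+y)n$. Only $y>2\omega$ needs an argument. The squared norm in the definition of $\psi_m$ has mean $(K+y)n$ and variance at most $6K(K+y)n$. Chebyshev's inequality gives $y(1-\psi_m)\le24K(K+y)/(ny)$. This is eventually at most $2\omega$, uniformly in $y$, because $n/K^2\to\infty$.

*The mean of $T$.* Let $x_m^2=\mathbb E_0[1-\psi_m(X)\mid m]$ and $x=x_1\in[0,1]$. Conditionally on $m$, unbiasedness and (13) give

$$(\mathbb E_j-\mathbb E_0)T_j=mC-(\mathbb E_j-\mathbb E_0)[X_j(1-\psi_m(X))].$$

The two conditional laws of $X$ have χ² divergence at most $e^{mC^2/\theta}-1$. By (12), (14) and Jensen's inequality, the average of the last term over $j\le d$ has absolute value at most

$$\big[(e^{mC^2/\theta}-1)(m+2\omega)\,n/d\big]^{1/2}x_m.$$

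This vanishes for $m=0$ and is eventually at most $bCx$ for $m=1$. Since $m$ draws occur with probability at most $\gamma^m/m!$, the terms $m\ge2$ contribute $O(\gamma^2C)$ in total. Unconditionally, therefore,

$$\frac1d\sum_j(\mathbb E_j-\mathbb E_0)T_j\ge\gamma C\,(1-bx-o(1)).$$

*The second moment of $T$.* A Chernoff bound gives $\psi_0(0)\le e^{-n\omega^2/(8K^2)}$, which is eventually at most $\gamma^2$. Also $\mathbb E_0[\|X\|^2\mid m]\le m\tau d$. By (13),

$$\frac1d\,\mathbb E_0\|T\|^2\le2K\gamma^2+K\gamma(1-x^2)+\gamma\tau=\gamma K\,(1-x^2+\zeta+o(1)).$$

Now apply (12) to each $T_j$ and average over $j$. This gives

$$\max_j\chi^2(P_{Ce_j}\|P_0)\ge\frac{\gamma C^2}K\cdot\frac{(1-bx-o(1))^2}{1-x^2+\zeta+o(1)}.$$

The errors are uniform in $M$, and $1-bx\ge1-b>0$. Minimize over $x$, and use $D_2=\ln(1+\chi^2)$ together with $\gamma C^2/K\to0$. Letting $\omega\downarrow0$ and using (11) gives $\liminf\gamma\inf_M\Lambda(M)\ge\Psi$.

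**Upper bound.** Fix $x\in(0,1)$ and $0<b<\theta^{-1/2}$. Put $a'=(1-bx)/(1-x^2)$ and $\tau'=(\tau-1)/(1-x^2)$, and define

$$M(g)=\begin{cases}(b/x)\,g+Z&\text{with probability }x^2,\\ a'g+\sqrt{\tau'}\,Z&\text{with probability }1-x^2.\end{cases}$$

This randomizer is unbiased, and $\mathbb E\|M(0)\|^2\le\tau d$. Joint convexity of χ² and $\tau'\to\infty$ give $\chi^2(M(g)\|M(0))\le(b^2+o(1))C^2$. So $M$ is eventually admissible.

The sum $S$ comes from a general sampler with $\rho_1=O(\tau C\ln^2N)\to0$. Let $m'\sim\mathrm{Bin}(K,(1-x^2)/N)$ count the messages of the second type. Then $V=K+(\tau'-1)m'$ and $\mathbb E[A_1\mid V]=a'm'+O(\gamma)$. By (6),

$$J_1\le\frac{\gamma(1-x^2)a'^2}{K+\tau'-1}+O\Big(\frac{\gamma^2}K\Big)=\frac\gamma K\Big[\frac{(1-bx)^2}{1-x^2+\zeta}+o(1)\Big].$$

Apply Lemma 1 with $\alpha=2$, let $b\uparrow\theta^{-1/2}$, and minimize over $x$ using (11). ∎

### E. Proofs of Theorems 4 and 5

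**Theorem 4.** By (3), $\mathbf q=\mathbf q^*$ holds exactly when all $v_j$ are equal. In that case every $\Lambda_i$ equals 1.

Conversely, $\Lambda_i\ge1$, with equality only if $f_i=f^*$. These are the densities of $(v_i+V')\chi_n^2$ and $(v_I+V')\chi_n^2$, where $I\sim\mathbf q^*$, $V'=\sum_{k\ge2}v_{I_k}$ and $\chi^2_n$ are independent. Equality of their first two moments forces $\operatorname{Var}(v_I)=0$. Hence all $v_j$ are equal. ∎

**Theorem 5.** Let $q_{kj}=\Pr(I_k=j)$. Then $\sum_kq_{kj}=Kq_j$, which gives unbiasedness. For $y\ge0$, the AM–GM inequality gives $\prod_k(1+q_{kj}y)\le(1+q_jy)^K$. Taking $y=e^{2\alpha(\alpha-1)C^2/\sigma_j^2}-1$ bounds the local loss by (2).

Let $v_k^-$ be the smallest value that $v_{I_k}$ takes with positive probability. Sorting gives $v_k^+\le v_{k+1}^-$, so $\sum_k(v_k^+-v_k^-)\le v_{\max}-v_{\min}$. Also $\sum_kv_k^-\le\bar V\le V^*$ and $\bar V\ge Kv_{\min}$. These facts prove the bounds on $V^*$.

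The total variance is constant, so (4) gives $J_i=p_i^2/V^*$. For any general sampler, Cauchy–Schwarz in (4) gives $J_i\ge p_i^2/\mathbb EV$. Together with (3), this proves the claims about $\nu_i$.

Finally, the update direction has conditional mean $\nabla F(\mathbf w^r)$. By independence of the draws, its total variance is at most $\Sigma=\sum_jp_j^2G_j^2/(Kq_j)+dV^*$. Smoothness and $\eta\le1/L$ give

$$\mathbb EF(\mathbf w^{r+1})\le\mathbb EF(\mathbf w^r)-\frac\eta2\,\mathbb E\|\nabla F(\mathbf w^r)\|^2+\frac{L\eta^2}2\,\Sigma.$$

Summing over $r$ completes the proof. ∎
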